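# A Power Law for Error Bursts in Learning Identification by the Quantizing Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—The quantizing method of Nagumo and Noda (the normalized sign-regressor algorithm) is analyzed on a delay line with $N$ taps, without assuming that successive input vectors are independent. The input samples are independent, identically distributed, symmetric and sub-Gaussian.

The probability that the worst-case error is amplified by a factor $R$ during a run of about $N\ln N$ samples is shown to be $R^{-p_*+o(1)}$ as $N\to\infty$, provided that $\ln R$ exceeds every power of $\ln N$ and is at most $N^{1/3}$. The exponent $p_*$ is found in closed form. At unit gain it equals the signal-to-distortion ratio of the quantizer.

For each $p>p_*$ and all large $N$, the $p$th moment of the error grows exponentially for almost every system. In particular, for white Gaussian input and large $N$, the two-level method diverges in mean square at any gain above $1/(\sqrt{3\pi}-2)\approx0.935$. This includes the nominal gain 1, although the theory for independent vectors gives stability up to $4/\pi$.

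## I. Introduction

In the fundamental method of learning identification of Nagumo and Noda,[1] now called normalized LMS, the norm of the weight error can never increase. Their quantizing method simplifies the hardware by making the correction along the vector of signs of the input. The projection then becomes oblique, and the error can increase. It is natural to ask how large the resulting bursts are when the input is white noise.

Convergence of this method and its relatives has been studied repeatedly.[2] The customary calculation treats successive input vectors as independent. For white Gaussian input and large $N$ it gives mean-square convergence for gains $0<\beta<4/\pi$. Sethares *et al.*[3] showed by small-gain averaging that certain inputs destabilize the sign-regressor algorithm, but white noise meets their stability condition. Exact expectation analyses[4] retain the delay-line structure and show that it can narrow the range of stable gains, but they are feasible only for short filters. No rigorous description of the bursts for long filters and gains of order one appears to be available.

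In the present paper the bursts are shown to obey a power law, and its exponent is determined. One consequence is that the bound $4/\pi$ fails by a margin which does not vanish as $N\to\infty$.

Several ideas are borrowed. A transfer function for the adaptation loop was used as an approximation by Clarkson and White, and a wave picture of long filters was developed by Butterweck.[5] Power tails for products of independent random matrices go back to Kesten, and the gap between typical and mean-square behavior of adaptive filters was stressed by Nascimento and Sayed.[6] Exponential martingales and changes of measure are used in the manner standard in large-deviation theory.

---

[1] J. Nagumo and A. Noda, "A learning method for system identification," *IEEE Trans. Automatic Control*, vol. AC-12, pp. 282–287, 1967.

[2] E. Eweda, "Analysis and design of a signed regressor LMS algorithm for stationary and nonstationary adaptive filtering with correlated Gaussian data," *IEEE Trans. Circuits Syst.*, vol. 37, 1990; K. Takahashi, N. Kuroyanagi, and S. Mori, "Convergence analysis of quantizing method with correlated Gaussian data," *IEICE Trans. Fundamentals*, vol. E79-A, pp. 1157–1165, 1996; S. Koike, "Analysis of adaptive filters using normalized signed regressor LMS algorithm," *IEEE Trans. Signal Process.*, vol. 47, 1999.

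[3] W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, and R. R. Bitmead, "Excitation conditions for signed regressor least mean squares adaptation," *IEEE Trans. Circuits Syst.*, vol. 35, pp. 613–624, 1988.

[4] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986; S. C. Douglas, "Exact expectation analysis of the sign-data LMS algorithm for i.i.d. input data," *Proc. Asilomar Conf.*, 1992; P. Lara, L. D. T. J. Tarrataca, and D. B. Haddad, "Exact expectation analysis of the deficient-length LMS algorithm," arXiv:1810.12865.

[5] P. M. Clarkson and P. R. White, "Simplified analysis of the LMS adaptive filter using a transfer function approximation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 35, 1987; H. J. Butterweck, "A wave theory of long adaptive filters," *IEEE Trans. Circuits Syst. I*, vol. 48, 2001.

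[6] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973; V. H. Nascimento and A. H. Sayed, "On the learning mechanism of adaptive filters," *IEEE Trans. Signal Process.*, vol. 48, 2000.

---

## II. The Burst Exponent of the Quantizing Method

The following assumptions hold throughout. The input samples $x_l$ $(l\in\mathbb Z)$ are independent copies of a symmetric variable $x$ with $P\{x=0\}=0$ and $Ee^{cx^2}<\infty$ for some $c>0$. The quantized samples are $s_l=q(x_l)$, where $q$ is odd and measurable, and $0<q_0\le q(x)\le q_1$ for $x>0$. The original method has $q=\operatorname{sgn}$. Write $s=q(x)$, choose the scales so that $Ex^2=Es^2=1$, and assume

$$\rho\triangleq E\,xs<1 .$$

Define

$$\mathbf x_j\triangleq(x_{j-1},\dots,x_{j-N})',\qquad \mathbf s_j\triangleq(s_{j-1},\dots,s_{j-N})',\qquad d_j\triangleq(\mathbf x_j,\mathbf s_j).$$

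Norms are Euclidean or operator norms. Note that $d_j\ge q_0\|\mathbf x_j\|$.

The unknown system $\mathbf w$ has output $y_j=(\mathbf w,\mathbf x_j)$. With a fixed gain $\beta>0$, the identifier is adjusted by

$$\mathbf v_{j+1}=\mathbf v_j+\beta\{y_j-(\mathbf v_j,\mathbf x_j)\}\,\mathbf s_j/d_j,\qquad \mathbf v_0=0 .$$

The error $\mathbf u_j\triangleq\mathbf w-\mathbf v_j$ therefore obeys

$$\mathbf u_{j+1}=A_j\mathbf u_j,\qquad A_j\triangleq I-\beta\,\mathbf s_j\mathbf x_j'/d_j. \tag{1}$$

Put $\Phi(n,k)\triangleq A_{n-1}\cdots A_k$. The largest normalized error in a run of $T$ steps, over all systems $\mathbf w$, is

$$G_T\triangleq\max_{0\le n\le T}\|\Phi(n,0)\| .$$

Define the "burst exponent" $p_*$ as the positive root of

$$\beta^2p(p+1)=\rho^2(1+\beta p)^2, \tag{2}$$

that is,

$$p_*=\frac{2\rho^2-\beta+\sqrt{\beta^2+4\rho^2(1-\beta)}}{2\beta(1-\rho^2)}. \tag{3}$$

**Theorem 1.** *Let $N\to\infty$. Suppose that $L=\ln R$ grows faster than every power of $\ln N$, that $L\le N^{1/3}$, and that $T/N\to\infty$ with $T/N\le L^{1/10}$. Then*

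$$P\{G_T>R\}=R^{-p_*+o(1)}. \tag{4}$$

*The same holds with $\max_{n\le T}\|\mathbf u_n\|$ in place of $G_T$, if $\mathbf w$ is uniform on the unit sphere and independent of the input.*

The choice $T=\lceil N\ln N\rceil$ is always admissible. For $\beta=1$, where each correction exactly cancels the current output error,

$$p_*=\frac{\rho^2}{1-\rho^2}.$$

In the orthogonal decomposition $s=\rho x+(s-\rho x)$, this is the ratio of signal power to distortion power.

Below, $c$ and $C$ denote positive constants which may depend on the input law, $q$, $\beta$, and other parameters declared fixed, but not on $N$.

## III. Principle of the Analysis

Put $\varepsilon_j\triangleq(\mathbf x_j,\mathbf u_j)/d_j$. For $j\ge t$, (1) gives

$$\mathbf u_j=\mathbf u_t-\beta\sum_{k=t}^{j-1}\varepsilon_k\mathbf s_k,\qquad d_j\varepsilon_j+\beta\sum_{k=t}^{j-1}(\mathbf x_j,\mathbf s_k)\varepsilon_k=(\mathbf x_j,\mathbf u_t). \tag{5}$$

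For $0<r<1$, the weighted sequence $r^j\varepsilon_j$ is thus governed by the lower triangular matrix $K$ with entries

$$K_{jj}=d_j,\qquad K_{jk}=\beta r^{j-k}(\mathbf x_j,\mathbf s_k)\quad(k<j).$$

Row $t$ of $K$, read backward from the diagonal, lists the coefficients of $F_t(rz)$, where

$$F_t(z)\triangleq\sum_{l=t-N}^{t-1}x_l\{s_l+\beta S_l(z)\},\qquad S_l(z)\triangleq\sum_{\tau\ge1}z^\tau s_{l-\tau}. \tag{6}$$

For a real power series $f=\sum f_\tau z^\tau$, let $\mathcal T(f)$ be the lower triangular Toeplitz matrix with entries $f_{j-k}r^{j-k}$. A subscript $J$ denotes the principal submatrix on an interval $J$. By Parseval's formula,

$$\|\mathcal T_J(f)\|\le\max_{|z|=r}|f|,\qquad(\varepsilon,\mathcal T_J(f)\varepsilon)\ge\|\varepsilon\|^2\min_{|z|=r}\operatorname{Re}f. \tag{7}$$

Let $J=[t,t+m)$ with $m\le N$. Denote by $Y(J)$ the largest of the Fourier sums $|\sum_{l\in I}x_le^{i\omega l}|$ and $|\sum_{l\in I}s_le^{i\omega l}|$, over real $\omega$ and over subintervals $I$ of $[t-m,t+m)$ or of $[t-N-m,t-N+m)$. The first lemma bounds the error made by freezing the rows of $K$. It holds for every input sequence.

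**Lemma 1.** $\|K_J-\mathcal T_J(F_t)\|\le C\,Y(J)^2\ln(2m)$, *uniformly in $r$.*

*Proof.* Let $\varphi_0=1$, $\varphi_\tau=\beta r^\tau$ for $0<\tau<m$, and $\varphi_\tau=0$ otherwise. The $(j,k)$ entry of the difference is

$$\varphi_{j-k}\Big\{\sum_{l=t}^{j-1}x_ls_{l-j+k}-\sum_{l=t-N}^{j-N-1}x_ls_{l-j+k}\Big\}.$$

The first sum equals $\sum_{h=1}^m\tilde x_{j-h}s_{k-h}$, where $\tilde x$ is $x$ on $J$ and zero elsewhere. It is therefore an entry of a product of two $m\times m$ matrices, each a submatrix of a convolution operator of norm at most $Y(J)$. The second sum has the same form.

Entrywise multiplication by $\varphi_{j-k}$ is an integral of conjugations by the unitary matrices $\operatorname{diag}(e^{ij\omega})$ against $\hat\varphi(\omega)\,d\omega/2\pi$. Since $|\hat\varphi(\omega)|\le C\min(m,1/|\omega|)$ on $[-\pi,\pi]$, it increases norms by at most a factor $C\ln(2m)$. ∎

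Thus growth faster than $e^\lambda$ per step is excluded as long as the Fourier sums are moderate and $\operatorname{Re}F_t/N$ is bounded away from zero from above on $|z|=e^{-\lambda}$. Appendix I estimates the probability that this fails, and so proves the upper bound in (4).

Conversely, the error grows if the input holds a zero of $F_t$ near $e^{-\lambda}$. Appendix II constructs enough such inputs to prove the following.

**Proposition 1.** *Fix $0<\eta<1/2$. Let $\lambda>0$ be sufficiently small, let $\Lambda=\ln(1/\lambda)$, and let $N\ge\Lambda^{16}/\lambda$. For every $n\ge0$ there is an event $\mathcal E_n$ with*

$$P(\mathcal E_n)\ge e^{-(p_*+\eta)\lambda(n+2N)},$$

*on which $|x_l|\le\Lambda$ for $-N\le l<n$, and*

$$\max_{n\le j\le n+N}\|\Phi(j,0)\|\ge N^{-2}e^{(1-\eta)\lambda n}.$$

To obtain the lower bound in (4), take $n=T-N$ and $\lambda=(L+3\ln N)/\{(1-\eta)n\}$. Then $\lambda\to0$ and $\lambda N\ge L^{0.9}\ge\Lambda^{16}$ for large $N$. Hence

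$$P\{G_T\ge NR\}\ge\exp\Big\{-\frac{p_*+\eta}{1-\eta}\,(1+o(1))L\Big\},$$

and $\eta$ is arbitrary. A uniform unit vector has a component of modulus greater than $1/N$ along any given direction with probability tending to one. This gives the assertion about random $\mathbf w$.

Both appendices use the positive constants

$$\kappa\triangleq\frac{\beta}{\sqrt{\beta^2+4\rho^2(1-\beta)}},\qquad b\triangleq2\kappa p_*,\qquad a\triangleq\rho b+\frac{2\kappa\rho}{\beta}. \tag{8}$$

From (3), $1/\kappa=2(1-\rho^2)p_*+1-2\rho^2/\beta$. Together with (2), this gives

$$b-\rho a=1-\kappa,\qquad a^2-2\rho ab+b^2=2b,\qquad \frac{a\rho}{\beta}-\frac b2=p_*. \tag{9}$$

In particular, for bounded $\theta$,

$$\Psi(\theta)\triangleq\ln Ee^{\theta(bs-ax)}=b\theta^2+O(|\theta|^3). \tag{10}$$

## IV. Some Consequences for Stability

### A. Divergence of Moments

**Theorem 2.** *Let $p>p_*$. There are $c>0$ and $N_0$ such that the following hold for every $N\ge N_0$.*

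*(a) $E\|\Phi(n,0)\|^p\ge c_Ne^{cn}$ for all $n$, with some $c_N>0$.*

*(b) For Lebesgue-almost every $\mathbf w$,*

$$\liminf_{n\to\infty}n^{-1}\ln E\|\mathbf u_n\|^p\ge c. \tag{11}$$

*(c) Suppose that $p=2>p_*$, and that zero-mean white noise of variance $\sigma^2>0$, independent of the input, is added to $y_j$. Then (11) holds for every $\mathbf w$.*

The rate $c$ per sample does not depend on $N$, whereas the nominal rate of convergence is of order $1/N$.

*Proof.* Choose $\eta$ with $p(1-\eta)>p_*+\eta$, fix a $\lambda$ allowed by Proposition 1, and put $c=\{p(1-\eta)-p_*-\eta\}\lambda$. Since $\|A_j\|\le1+\beta q_1\sqrt N/q_0$,

$$\|\Phi(n,0)\|\ge c_N'e^{(1-\eta)\lambda n}\quad\text{on }\mathcal E_n. \tag{12}$$

This gives (a).

For any matrix $\Phi$, the unit vectors with $\|\Phi\mathbf w\|<n^{-2}\|\Phi\|$ have normalized measure at most $C\sqrt N n^{-2}$. Take $\Phi=\Phi(n,0)$. By Fubini's theorem and Markov's inequality, those $\mathbf w$ for which this inequality has conditional probability above $1/2$, given $\mathcal E_n$, have measure at most $2C\sqrt Nn^{-2}$. The Borel–Cantelli lemma and (12) give (b).

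For (c), put $\mathbf h_k=\beta\Phi(n,k+1)\mathbf s_k/d_k$. With noise $\nu_k$, the error is $\mathbf u_n=\Phi(n,0)\mathbf w-\sum_{k=0}^{n-1}\nu_k\mathbf h_k$, so that

$$E\|\mathbf u_n\|^2\ge\sigma^2E\sum_k\|\mathbf h_k\|^2 .$$

Telescoping gives $I-\Phi(n,0)=\sum_k\mathbf h_k\mathbf x_k'$. Hence, on $\mathcal E_n$,

$$\|\Phi(n,0)\|-1\le\Lambda\sqrt{Nn}\,\Big(\sum_k\|\mathbf h_k\|^2\Big)^{1/2},$$

and (12) completes the proof. ∎

### B. Comparison with Independent Input Vectors

By (2), $p_*<2$ exactly when

$$\beta>\beta_2\triangleq\frac{\rho}{\sqrt6-2\rho}. \tag{13}$$

If the vectors $\mathbf x_j$ were independent, symmetry would give the familiar recursion

$$E\|\mathbf u_{j+1}\|^2=\Big\{1-\frac\beta N\Big(2-\beta E\frac{\|\mathbf x_j\|^2\|\mathbf s_j\|^2}{d_j^2}\Big)\Big\}E\|\mathbf u_j\|^2 ,$$

whose stability limit tends to $2\rho^2$. (Equation (46) of [1] suggests the limit 2 because it uses $A_j^2$ where $A_j'A_j$ is required.)

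For Gaussian input and two levels, $\rho^2=2/\pi$. Then $\beta_2=1/(\sqrt{3\pi}-2)<1$, and $p_*=2/(\pi-2)$ at $\beta=1$. By Theorem 2(c), a sufficiently long identifier with unit gain has unbounded mean-square weight error under white measurement noise of any positive variance.

Tables I and II give values computed from (3) and (13).

**TABLE I**
Burst Exponents and Gain Limits for Large $N$

| Input and quantizer | $\rho^2$ | $p_*$ at $\beta=1$ | $\beta_2$ (delay line diverges above this) | $2\rho^2$ (independent vectors) |
|---|---|---|---|---|
| Gaussian, two levels | 0.637 | 1.75 | 0.935 | 1.273 |
| Uniform, two levels | 0.750 | 3 | 1.207 | 1.500 |
| Gaussian, four levels (Lloyd–Max) | 0.883 | 7.51 | 1.646 | 1.765 |

**TABLE II**
Burst Exponent for Gaussian Input and Two Levels for Various Values of $\beta$

| $\beta$ | 0.2 | 0.5 | 0.75 | 1.0 | 1.25 | 1.5 |
|---|---|---|---|---|---|---|
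| $p_*$ | 17.3 | 5.52 | 2.97 | 1.75 | 1.08 | 0.70 |

## V. Conclusion

For independent symmetric sub-Gaussian samples on a long delay line, the error bursts of the quantizing method were shown to follow a power law in the range specified by Theorem 1. The exponent depends on the input and the quantizer only through their correlation coefficient. Each moment of higher order diverges exponentially once $N$ is large enough.

The results are asymptotic. They concern very large and very rare bursts, and $N_0$ has not been estimated. They do not conflict with the convergence of individual runs at $\beta=1$ reported in [1]. Neither almost-sure behavior nor long-run stability of the moments of order below $p_*$ is decided here. In particular, $\beta_2$ is proved to be an upper bound on the mean-square stability limit for long filters, and is not claimed to equal it.

## Appendix I
## Upper Bound on the Probability of a Burst

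Fix $0<p<p_*$, and let $N$ be large. For $J=[t,t+m)$ with $m\le N$, put

$$g(J)\triangleq\max_{t\le n\le t+m}\|\Phi(n,t)\|\ge1 .$$

Call $J$ *calm* if $Y(J)^2\le N/\ln^2N$.

By Bernstein's inequality for trigonometric polynomials, each Fourier sum in $Y(J)$ attains half its maximum on a grid of $Cm$ frequencies. The sub-Gaussian tail bound and a union bound therefore give

$$P\{J\text{ is not calm}\}\le N^4\exp\{-cN/(m\ln^2N)\}. \tag{14}$$

**Lemma 2.** *Uniformly in $J$ and in $1/N\le\lambda\le N^{-3/5}$,*

$$P\{J\text{ is calm and }g(J)>N^3e^{\lambda m}\}\le N^5e^{-p\lambda N}.$$

*Proof.* Let $r=e^{-\lambda}$. In (6), replace $s_l$ by zero for $l<t-N-m$. This does not change $\mathcal T_J(F_t)$. Summation by parts then gives $|S_{t-N}(z)|\le Y(J)$ on $|z|=r$.

Fix $\zeta\in(p/p_*,1)$. By (10), there is $\theta_0>0$ such that $\Psi(\zeta\theta)\le\zeta b\theta^2$ for $|\theta|\le\theta_0$. Fix also a small $\delta>0$. Unmarked sums run over $t-N\le l<t$. Outside an event of probability $Ce^{-cN}$,

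$$\sum x_ls_l\ge(\rho-\delta)N,\qquad\sum s_l^2\le(1+\delta)N,\qquad\max_{t-N\le l<t+m}|x_l|\le N. \tag{15}$$

Take a point $z$ with $|z|=r$, and put $\xi_l=\operatorname{Re}S_l(z)$. By Hoeffding's inequality,

$$\max_{t-N\le l<t}\lambda|\xi_l|\le\theta_0 \tag{16}$$

outside an event of probability $CNe^{-c/\lambda}$. Both exceptional probabilities are at most $e^{-p\lambda N}$, because $\lambda^2N\to0$.

Suppose that $J$ is calm, that (15) and (16) hold, and that $\operatorname{Re}F_t(z)\le3\delta N$. Then

$$\sum x_l\xi_l\le-(\rho-4\delta)N/\beta. \tag{17}$$

The recursion $S_{l+1}=z(S_l+s_l)$ gives $2s_l\xi_l+s_l^2=e^{2\lambda}|S_{l+1}|^2-|S_l|^2$. Summing, and using $|S_{t-N}|^2=o(N)$,

$$\sum s_l\xi_l\ge\lambda\sum\xi_l^2-N/2-\delta N. \tag{18}$$

Now consider

$$\Xi\triangleq\sum\{\zeta\lambda\xi_l(bs_l-ax_l)-\Psi(\zeta\lambda\xi_l)\}.$$

Since $\xi_l$ depends only on samples before $l$, $Ee^{\Xi}=1$. When (17) and (18) are inserted, the terms in $\sum\xi_l^2$ cancel, and (9) gives

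$$\Xi\ge\zeta\lambda N(p_*-b\delta-4a\delta/\beta)\ge p\lambda N$$

if $\delta$ is small enough. By Markov's inequality, the supposed event has probability at most $e^{-p\lambda N}$.

Apply this at $N^4$ equally spaced points of the circle. Under (15), the derivative of $F_t$ along the circle is at most $CN^2\lambda^{-2}\le CN^4$. Thus, outside probability $N^5e^{-p\lambda N}$, a calm $J$ satisfies (15) and has $\operatorname{Re}F_t\ge2\delta N$ on the whole circle. By (7) and Lemma 1, it then satisfies

$$(\varepsilon,K_J\varepsilon)\ge\delta N\|\varepsilon\|^2\quad\text{for all }\varepsilon .$$

By (5), the vector $\tilde\varepsilon_j=r^{j-t}\varepsilon_j$ solves $(K_J\tilde\varepsilon)_j=r^{j-t}(\mathbf x_j,\mathbf u_t)$. The right side has norm at most $N^2\|\mathbf u_t\|$, so $\|\tilde\varepsilon\|\le N\|\mathbf u_t\|/\delta$. The first formula in (5) gives $g(J)\le1+CN^2e^{\lambda m}\le N^3e^{\lambda m}$. ∎

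*Proof of the upper bound in (4).* Put $M=\lfloor NL^{-0.8}\rfloor$ and $M'=\lfloor NL^{-1.05}\rfloor$. Cover $[0,T)$ by blocks $J_h=[hM,(h+1)M)$. There are at most $2L^{0.9}$ of them. The following three statements hold outside an event of probability $\exp(-L^{1.01})$.

1. Every interval in $[0,T+N]$ of length at most $M'$ is calm.
2. Every calm interval $J$ in $[0,T+N]$ of length $m\le N$ has $g(J)\le N^3\exp(mL^{1.05}/N)$.
3. At most $L^{0.3}$ of the blocks $J_h$ are not calm.

The first follows from (14). The second follows from Lemma 2, since $L^{1.05}/N\le N^{-3/5}$.

For the third, (14) shows that a block fails to be calm with probability at most $\exp(-L^{0.75})$. This event depends on two intervals of $2M$ samples, and shares samples with the corresponding events of at most ten other blocks. Any $L^{0.3}$ blocks therefore include at least $L^{0.3}/11$ whose events are independent. So the third statement fails with probability at most

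$$\{2L^{0.9}\exp(-L^{0.75})\}^{L^{0.3}/11}\le\exp(-cL^{1.05}).$$

Define $Z_h=0$ if $J_h$ is not calm, and otherwise

$$Z_h\triangleq\min\Big\{L^{1.05},\ \frac NM\ln^+\frac{g(J_h)}{N^3}\Big\}.$$

Assume the three statements. By the second, the truncation in $Z_h$ has no effect. Each block that is not calm splits into $O(L^{0.25})$ calm intervals of length at most $M'$, each with $g\le eN^3$. Since $G_T$ is at most the product of the $g$'s over the resulting partition,

$$\ln G_T\le\frac MN\sum_hZ_h+O(L^{0.9}\ln N). \tag{19}$$

The last term is $o(L)$.

By Lemma 2, $P\{Z_h>y\}\le N^5e^{-py}$ for $y\ge1$, whence $Ee^{pZ_h}\le N^6$. Moreover $Z_h$ depends only on the samples in $[hM-N-M,hM+M)$. With $H=\lceil N/M\rceil+2$, the variables $Z_h$ in one residue class modulo $H$ are therefore independent. Hölder's inequality over the $H$ classes yields

$$E\exp\Big(\frac pH\sum_hZ_h\Big)\le\prod_h(Ee^{pZ_h})^{1/H}\le N^{12L^{0.1}}=e^{o(L)}.$$

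Since $HM/N\to1$, (19) and Markov's inequality give $P\{G_T>R\}\le e^{-pL+o(L)}$. As $p<p_*$ was arbitrary, the upper bound follows. ∎

## Appendix II
## Construction of Bursts

This appendix proves Proposition 1. The symbols $o(\cdot)$ refer to $\lambda\to0$ with $\eta$ fixed, and are uniform in $N$, $n$ and $z$. Put

$$r=e^{-(1-\eta)\lambda},\qquad M=\lceil\Lambda^6/\lambda\rceil,\qquad\gamma=e^{-\lambda}\{1+(1-\kappa)\lambda\}=1-\kappa\lambda+O(\lambda^2),$$

and

$$f(z)\triangleq\rho\,\frac{1-e^\lambda z}{1-\gamma z}=\rho\Big\{1-\frac{(e^\lambda-\gamma)z}{1-\gamma z}\Big\}. \tag{20}$$

Here $e^\lambda-\gamma=(1+\kappa)\lambda+O(\lambda^2)$. On $|z|=r$ one has $|1-\gamma z|\ge c\lambda$, so $f$ is bounded there.

### A. Good Words

A *word* is a string $x_0,\dots,x_{M-1}$. Write $S_l^\circ(z)=\sum_{\tau=1}^lz^\tau s_{l-\tau}$. Call the word *good* if it has the following two properties, with the constant $C$ and the $o(M)$ bound supplied by the next proof.

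(G1) All $|x_l|\le\Lambda$. Every Fourier sum of $x$ or of $s$ over a subinterval of length at most $\lceil1/\lambda\rceil$ has modulus at most $C\Lambda\lambda^{-1/2}$.

(G2) For $|z|=r$, the sum $\sum_{l<M}x_l\{s_l+\beta S_l^\circ(z)\}$ equals $Mf(z)+o(M)$, and its partial sums have modulus at most $M\Lambda^3$.

Cutting a geometrically weighted sum into pieces of length $\lceil1/\lambda\rceil$ and summing each by parts shows that (G1) implies

$$|S_l^\circ(z)|\le C\Lambda\lambda^{-1/2}\qquad(|z|\le r,\ l\le M). \tag{21}$$

**Lemma 3.** *For small $\lambda$, a word of independent input samples is good with probability at least $e^{-(p_*+\eta)\lambda M}$.*

*Proof.* Put $U_l=S_l^\circ(e^{-\lambda})$ and $\theta_l=\lambda U_l$, so that $|\theta_l|\le q_1$. Define a probability law $Q$ on words by

$$\ln\frac{dQ}{dP}=\sum_{l<M}\{\theta_l(bs_l-ax_l)-\Psi(\theta_l)\}. \tag{22}$$

Under $Q$, the conditional law of $x_l$ given its predecessors is an exponential tilt of the original law with bounded parameter. It is therefore uniformly sub-Gaussian. By (8) and (9), the conditional means are

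$$\begin{aligned}E_lx_l&=-\frac{2\kappa\rho}\beta\theta_l+O(\theta_l^2),& E_ls_l&=(1-\kappa)\theta_l+O(\theta_l^2),\\ E_lx_ls_l&=\rho+O(|\theta_l|),& E_ls_l^2&=1+O(|\theta_l|).\end{aligned} \tag{23}$$

Consider a sum of one of these four variables, conditionally centered, with predictable coefficients bounded by constants $B_l$. By the sub-Gaussian form of Azuma's inequality, its modulus exceeds $\Lambda(\sum B_l^2)^{1/2}$ with $Q$-probability at most $4e^{-c\Lambda^2}$. This is smaller than every power of $\lambda$, so the bound may be used for polynomially many (in $1/\lambda$) sums at once. Likewise, all $|x_l|\le\Lambda$ with $Q$-probability $1-o(1)$.

Estimates for all frequencies follow from estimates on a polynomially fine grid, because the derivatives of the sums concerned are polynomially bounded. In this way, all the estimates below hold together with $Q$-probability $1-o(1)$.

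First, (23) gives

$$U_{l+1}=\gamma U_l+e^{-\lambda}(s_l-E_ls_l)+O(\lambda^2U_l^2).$$

On solving this recursion, the centered terms contribute at most $C_1\Lambda\lambda^{-1/2}$. As long as $|U_l|\le2C_1\Lambda\lambda^{-1/2}$, the quadratic terms contribute only $O(\Lambda^2)$. By induction this bound on $U_l$ persists, so $|\theta_l|\le C\Lambda\sqrt\lambda$ for all $l$.

In a Fourier sum of length at most $\lceil1/\lambda\rceil$, both the centered part and the sum of conditional means are now $O(\Lambda\lambda^{-1/2})$. This proves (G1), and hence (21).

Next put $W(z)=\sum_{l<M}U_lS_l^\circ(z)$ and $V=W(e^{-\lambda})=\sum U_l^2$. Use $S_l^\circ(z)$ as coefficients, setting them to zero whenever they exceed the bound (21). The centered sums are then $O(\Lambda^2\sqrt{M/\lambda})=o(M)$. Thus, for $|z|=r$ and for $z=e^{-\lambda}$,

$$\begin{aligned}\sum x_lS_l^\circ(z)&=-\frac{2\kappa\rho}\beta\lambda W(z)+o(M),&\sum x_ls_l&=\rho M+o(M),\\ \sum s_lS_l^\circ(z)&=(1-\kappa)\lambda W(z)+o(M),&\sum s_l^2&=M+o(M).\end{aligned} \tag{24}$$

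The same decomposition bounds the partial sums in (G2) by $CM\Lambda^2$.

Sum the identity $U_{l+1}S_{l+1}^\circ=e^{-\lambda}z(U_l+s_l)(S_l^\circ+s_l)$ over $l<M$. The end term $U_MS_M^\circ$ is $o(M)$ by (21), so (24) gives

$$(1-\gamma z)W(z)=e^{-\lambda}z\{M+(1-\kappa)\lambda V\}+o(M).$$

Setting $z=e^{-\lambda}$ yields $\lambda V=M/(2\kappa)+o(M)$. Therefore, on $|z|=r$,

$$\lambda W(z)=\frac{1+\kappa}{2\kappa}\,\frac{\lambda z}{1-\gamma z}\,M+o(M).$$

Substitution in (24) and comparison with (20) prove (G2).

Finally, (9), (10), (22) and (24) give

$$\ln\frac{dQ}{dP}=2b\lambda^2V-b\lambda^2V+o(\lambda M)=(p_*+o(1))\lambda M .$$

A set of good words of $Q$-probability at least $1/2$ thus has $P$-probability at least $\frac12e^{-(p_*+o(1))\lambda M}$. Since $\lambda M\to\infty$, the lemma follows. ∎

### B. Concatenation of Good Words

Divide the time axis into words at the multiples of $M$. Let $\mathcal E_n$ be the event that every word meeting $[-N,n+M)$ is good. There are at most $(n+2N)/M$ such words, so Lemma 3 gives the probability stated in Proposition 1.

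The remaining samples do not affect $\Phi(j,0)$ for $j\le n+M$. For the rest of the proof, which is deterministic, they may be altered so that *every* word is good. It will be shown that

$$\|K-N\mathcal T(f)\|=o(N)\quad\text{on }\ell^2(\mathbb Z). \tag{25}$$

In a word beginning at time $k$, one has $S_l(z)=S^\circ_{l-k}(z)+z^{l-k}S_k(z)$. By the argument for (21), both $S_k(z)$ and the sum of $x_lz^{l-k}$ over any subinterval of the word are $O(\Lambda\lambda^{-1/2})$ on $|z|=r$. Their product is $o(M)$.

By (G2), each whole word in the window of (6) therefore contributes $Mf(z)+o(M)$. The partial words, at most two in number, contribute $O(M\Lambda^3)=o(N)$. Hence, for every $t$,

$$\max_{|z|=r}|F_t(z)-Nf(z)|=o(N).$$

If $J$ consists of two adjacent words, (G1) gives $Y(J)\le C\Lambda^7\lambda^{-1/2}$. By Lemma 1 and (7),

$$\|K_J-N\mathcal T_J(f)\|\le C\Lambda^{15}/\lambda+o(N)=o(N).$$

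Partition $K-N\mathcal T(f)$ into blocks according to words. The last estimate bounds both its block diagonal and its first block subdiagonal by $o(N)$. Every other nonzero entry has lag $\tau>M$ and modulus at most $CN\Lambda r^\tau$. The row and column sums of these entries are at most $CN\Lambda\lambda^{-1}e^{-\Lambda^6/2}=o(N)$. This proves (25).

### C. A Growing Solution

Restrict all matrices to the half-line $j<n+M$. Let $D$ be the unit delay, $(D\varepsilon)_j=\varepsilon_{j-1}$. On this half-line $DD^*=I$. With $\alpha=e^\lambda r=e^{\eta\lambda}>1$,

$$\mathcal T(f)=\rho\,(I-\gamma rD)^{-1}(I-\alpha D).$$

This operator annihilates the unit vector $\chi$ with $\chi_j$ proportional to $\alpha^j$. Direct multiplication shows that it has the right inverse

$$\Gamma=\frac1\rho\Big\{\mu I-(1-\mu)\sum_{h\ge1}\alpha^{-h}(D^*)^h\Big\},\qquad\mu=\frac{\gamma r}{\alpha}.$$

Since $1-\mu=O(\lambda)$ and $\alpha-1\ge\eta\lambda$, the norm of $\Gamma$ stays bounded as $\lambda\to0$.

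Put $\Delta=K/N-\mathcal T(f)$. By (25), the vector

$$\tilde\varepsilon\triangleq(I+\Gamma\Delta)^{-1}\chi$$

is well defined and satisfies $\|\tilde\varepsilon-\chi\|=o(1)$. Applying $\mathcal T(f)$ to $\tilde\varepsilon+\Gamma\Delta\tilde\varepsilon=\chi$ shows that $K\tilde\varepsilon=0$. The part of $\chi$ on $j<n$ has norm $\alpha^{-M}=o(1)$. Hence $|\tilde\varepsilon_{j_0}|\ge1/(2\sqrt M)$ for some $j_0\in[n,n+M)$.

Define

$$\varepsilon_j=r^{-j}\tilde\varepsilon_j,\qquad\mathbf u_j=-\beta\sum_{k<j}\varepsilon_k\mathbf s_k .$$

The series converges absolutely. The equation $K\tilde\varepsilon=0$ says that $d_j\varepsilon_j=(\mathbf x_j,\mathbf u_j)$, so $\mathbf u_j$ is an exact solution of (1). The Cauchy–Schwarz inequality and $d_j\ge q_0\|\mathbf x_j\|$ give

$$\|\mathbf u_0\|\le C\sqrt{N/\lambda},\qquad\|\mathbf u_{j_0}\|\ge q_0|\varepsilon_{j_0}|\ge\frac{q_0\,e^{(1-\eta)\lambda n}}{2\sqrt M}.$$

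Both $M$ and $1/\lambda$ are at most $N$, and $N$ is large when $\lambda$ is small. Therefore $\|\Phi(j_0,0)\|\ge N^{-2}e^{(1-\eta)\lambda n}$, which proves Proposition 1. ∎
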